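# Semi-parametric adjustment with a Gaussian kernel: a necessary and sufficient condition for efficiency under capped generalized cross validation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Semi-parametric adjustment corrects a computer model by projecting a kernel ridge estimate of the true process onto the span of the model and some basis functions. Its theory places these regressors in the reproducing kernel Hilbert space, which for a Gaussian kernel excludes even an intercept. We find the exact replacement for this requirement when the kernel is Gaussian and the smoothing parameter minimizes generalized cross validation over $(0,n^{-a}]$, with $a>1/2$. We assume a uniform random design on a convex body in $\mathbb R^d$, normal errors, bounded linearly independent regressors and a negligible surrogate error. The estimator is then efficient for every true process of Sobolev smoothness above $d/2$ if and only if each regressor $f$ satisfies $\sum_{k\le j\le e^k}j^{d/2-1}E_j(f)\to0$. Here $E_j(f)$ is the $L_2$ distance from $f$ to the polynomials of degree $j$. Sobolev smoothness above $d/2$ suffices for the regressors, and smoothness $d/2$ does not. With a lower limit on the search range, sufficiency extends to heteroscedastic errors and to a kernel scale estimated within a compact interval.

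**KEYWORDS** Computer experiments; Gaussian kernel; generalized cross validation; semi-parametric efficiency

## 1. Introduction

Computer models stand in for costly physical experiments, and their outputs are usually biased. Physical observations can be used to correct this bias, as in Kennedy and O'Hagan [1]. Wang and Tuo [2], building on the $L_2$ calibration of Tuo and Wu [3], proposed the semi-parametric adjustment. It estimates the true process by kernel ridge regression and projects the estimate onto the span of the computer model and a few basis functions.

The main theorem of [2] shows that the resulting coefficients are asymptotically normal. Its Condition (C1) requires the computer model and the basis functions to lie in the reproducing kernel Hilbert space (RKHS). The RKHS of a Gaussian kernel contains no nonzero constant [4], so the theorem then excludes every adjustment with an intercept. Wang and Tuo report that the Gaussian kernel performs well nevertheless, and they leave the relaxation of (C1) open. They also suggest tuning by generalized cross validation (GCV), but do not verify their conditions for this choice.

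In this article, we treat the two issues together. We first show that, for a Gaussian kernel, (C1) cannot be relaxed if the theorem is to cover all the smoothing parameters that it allows. We then let GCV choose the parameter below a cap $n^{-a}$, $a>1/2$. For uniform random designs and normal errors, we characterize the bounded regressors for which the estimator is efficient at all smooth true processes. Neither the regressors nor the true process need belong to the RKHS, and the procedure does not use their smoothness.

Section 2 reviews earlier work and Section 3 specifies the procedure. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the appendices.

## 2. Backgrounds

Let $\Omega\subset\mathbb R^d$ be convex and compact with nonempty interior, and let $P$ be the uniform distribution on $\Omega$. We observe

$$y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n,\tag{1}$$

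where $\zeta$ is the true process. Write $Y$ and $\boldsymbol e$ for the vectors of responses and errors. The inner product and norm of $L_2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^Tv/n$ and its norm $\|\cdot\|_n$, identifying a function with its values at the design points. The Sobolev spaces are $H^\beta(\Omega)$, and $C^\infty(\Omega)$ is their intersection.

### 2.1. Review of semi-parametric adjustment

Let $y^s$ be the computer model and $F=(y^s,f_1,\dots,f_m)^T$. We call the entries of $F$ the regressors. The target is

$$\theta^*=V^{-1}\langle F,\zeta\rangle,\qquad V=\int FF^T\,dP.$$

For a kernel $\Phi$ with RKHS $\mathcal N$ on $\Omega$, the ridge fit is

$$\hat\zeta_\lambda=\operatorname*{argmin}_{g\in\mathcal N}\ \|Y-g\|_n^2+\lambda\|g\|_{\mathcal N}^2.\tag{2}$$

Replacing $y^s$ by a surrogate $\hat y^s$ gives $\hat F$ and $\hat V$. With $\hat\zeta$ denoting the fit at the selected parameter $\lambda_n$, the estimator is

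$$\hat\theta_n=\hat V^{-1}\langle\hat F,\hat\zeta\rangle.\tag{3}$$

Theorem 4.1 of [2] assumes a uniform random design, normal errors, an invertible $V$ and the following conditions.

- (C1) All regressors belong to $\mathcal N$.
- (C2) The balls of $\mathcal N$ are Donsker classes.
- (C3) $\|\hat\zeta\|_{\mathcal N}=O_p(1)$.
- (C4) $\|\hat\zeta-\zeta\|=o_p(1)$.
- (C5) $\lambda_n=o_p(n^{-1/2})$.
- (C6) $\|\hat y^s-y^s\|_\infty=o_p(n^{-1/2})$.

Its conclusion is

$$\hat\theta_n-\theta^*=V^{-1}\frac1n\sum_{i=1}^nF(x_i)e_i+o_p(n^{-1/2}),\tag{4}$$

and hence

$$\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}N(0,\sigma^2V^{-1}).\tag{5}$$

The printed statement has an extra factor $-2$ in (4) and $4$ in (5). Equations (A1) and (A5) of [2] give the constants used here. The covariance in (5) is the information bound in the submodel $\zeta+t^TF$, and we call an estimator satisfying (4) efficient. Closed balls of $\mathcal N$ are closed in $L_2(P)$, so (C3) and (C4) also force $\zeta\in\mathcal N$.

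### 2.2. Review of related results

The entries of $\langle F,\hat\zeta\rangle$ are linear functionals of a ridge fit. Hirshberg et al. [5] prove efficiency for such functionals with $\lambda\asymp1/n$ and little smoothness of the weight function. Mou et al. [6] obtain instance-optimal risk bounds, and Tuo and Zou [7] develop a limit theory for Sobolev kernels. These results take the regression function in the RKHS and do not tune by GCV. For Gaussian kernels and Sobolev regression functions, Lin and Reimherr [8] and Dommel and Lakshmanan [9] obtain global convergence rates using exponentially small $\lambda$.

Chen and Shiau [10] prove efficiency under GCV for spline methods in a partially linear model. Qiu et al. [11] prove it for a cross-validated series estimator, under a condition comparing two approximation errors. Both give sufficient conditions.

Our proofs borrow several ideas. The bias of a series plug-in estimator is a product of two approximation errors; see Newey and Robins [12]. Gaussian kernel regression is known to resemble polynomial regression in the flat limit [13]. The monotonicity of ridge shrinkage factors was exploited by Li [14] and Kneip [15]. Castillo and Rousseau [16] showed, for adaptive priors, that signal beyond the selected resolution can bias a linear functional.

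## 3. Adjustment with capped GCV

From now on,

$$\Phi(x,x')=\exp(-\phi|x-x'|^2),\qquad\phi>0.$$

Let $\boldsymbol\Phi=(\Phi(x_i,x_j))$, $S_\lambda=\boldsymbol\Phi(\boldsymbol\Phi+n\lambda I)^{-1}$ and $R_\lambda=I-S_\lambda$. The GCV criterion [17] is

$$\operatorname{GCV}(\lambda)=\frac{\|R_\lambda Y\|_n^2}{(1-n^{-1}\operatorname{tr}S_\lambda)^2}.$$

Fix any $a>1/2$. The procedure has three steps.

**Step 1.** Build $\hat y^s$, or take $\hat y^s=y^s$ if the code is cheap.

**Step 2.** Let $\hat\lambda$ be a measurable minimizer of GCV over $(0,n^{-a}]$. Put $\hat\lambda=n^{-a}$ if there is none.

**Step 3.** Compute (3) with $\hat\zeta=\hat\zeta_{\hat\lambda}$, and predict by $\hat\theta_n^T\hat F$.

The cap enforces (C5). Apart from the cap, this is the procedure of [2].

## 4. Asymptotic results

For real $k\ge0$, let $\mathcal P_k$ be the polynomials of total degree at most $k$, and let $\Pi_k$ be the $L_2(P)$ projection onto $\mathcal P_k$. Define

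$$E_k(f)=\|f-\Pi_kf\|,\qquad\Lambda_k(f)=\sum_{k\le j\le e^k}j^{d/2-1}E_j(f).$$

We use the following conditions.

- (B1) The $x_i$ are i.i.d. from $P$. The $e_i$ are i.i.d. $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the design.
- (B2) The regressors are bounded and measurable, and $V$ is invertible.
- (B3) $\|\hat y^s-y^s\|=o_p(n^{-1/2})$.
- (B4) $\Lambda_k(f)\to0$ as $k\to\infty$, for every regressor $f$.

Condition (B3) is weaker than (C6). Condition (B4) replaces (C1), and it involves neither $\phi$ nor $a$. Extension to a cube and Legendre approximation [18] give

$$E_k(g)\le Ck^{-\beta}\|g\|_{H^\beta(\Omega)}.\tag{6}$$

Thus (B4) holds when the regressors lie in $H^t(\Omega)$ for some $t>d/2$.

**Theorem 4.1.** *Assume (B1)–(B3), and fix $\phi>0$ and $a>1/2$. For the estimator of Section 3, the following are equivalent.*

*(i) Condition (B4) holds.*

*(ii) Expansion (4) holds for every $\beta>d/2$ and every $\zeta\in H^\beta(\Omega)$.*

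*(iii) Convergence (5) holds for every $\zeta\in C^\infty(\Omega)$.*

*If $\limsup_k\Lambda_k(f)=\infty$ for some regressor, then there is a $\zeta\in C^\infty(\Omega)$ for which $\sqrt n(\hat\theta_n-\theta^*)$ is not bounded in probability.*

The form of (B4) has a simple interpretation. Fitting the polynomial degrees near $k$ costs about $k^d$ degrees of freedom. GCV may therefore leave a signal of norm about $(k^d/n)^{1/2}$ unfitted at those degrees. This can add $k^{d/2}E_k(f)$ to the standardized bias, and (B4) sums these contributions over the relevant dyadic degrees.

The next result allows general errors and an estimated scale, at the cost of a lower limit on the search range.

**Theorem 4.2.** *Assume (B2)–(B4) and $\zeta\in H^\beta(\Omega)$ with $\beta>d/2$. Let $(x_i,e_i)$ be i.i.d., with $x_i\sim P$, $\mathrm E(e_i\mid x_i)=0$ and $\mathrm E(e_i^2\mid x_i)$ bounded. Let $\hat\phi$ be any statistic with values in a fixed compact subinterval of $(0,\infty)$. With this scale, let $\hat\lambda$ minimize GCV over $[\exp(-n^{1/(2d)}),n^{-a}]$, where $a>1/2$. Then (4) holds, and $\operatorname{GCV}(\hat\lambda)\to\mathrm Ee_1^2$ in probability.*

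**Corollary 4.3.** *Assume (B1)–(B4) and $\zeta\in H^\beta(\Omega)$ with $\beta>d/2$. If $F(x_0)\ne0$ and $\hat y^s(x_0)-y^s(x_0)=o_p(n^{-1/2})$, then the predictor of Section 3 satisfies*

$$\frac{\sqrt n\{\hat\theta_n^T\hat F(x_0)-\theta^{*T}F(x_0)\}}{\{\operatorname{GCV}(\hat\lambda)\,\hat F(x_0)^T\hat V^{-1}\hat F(x_0)\}^{1/2}}\xrightarrow{d}N(0,1).$$

The last result shows that (C2)–(C5) alone leave no room to relax (C1).

**Proposition 4.4.** *Assume (B1)–(B3) and fix $\phi$. Suppose that some regressor is not almost everywhere equal to a member of $\mathcal N$. Then there are $\zeta\in\mathcal N$ and a deterministic sequence $\lambda_n$ such that (C2)–(C5) hold and $\sqrt n|\hat\theta_n-\theta^*|\to\infty$ in probability.*

## 5. Examples

Translate $\Omega$ so that it contains a cube $[-r_0,r_0]^d$. Throughout this section we assume (B1)–(B3).

### 5.1. Example 1: smooth regressors

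All four examples in [2] include an intercept, so (C1) fails in each of them for a Gaussian kernel. Constants, polynomials and trigonometric functions satisfy (B4). So does every member of a Matérn RKHS, because that space is $H^t(\Omega)$ for some $t>d/2$. Hence the estimator of Section 3 is efficient for every pair $(F,\zeta)$ that [2] covers with any Matérn kernel.

### 5.2. Example 2: critical smoothness and jumps

Let $f(x)=g(x^{(1)})$ depend only on the first coordinate, and put $H(u)=g(r_0\cos u)\sin u$. If $p$ is a univariate polynomial of degree $k$, then $p(r_0\cos u)\sin u$ is a sine polynomial of degree at most $k+1$. Restricting to the cube, fixing the other coordinates and using $\sin u\ge\sin^2u$ gives

$$E_k(f)^2\ge c\sum_{j>k+1}\Big(\int_0^\pi H(u)\sin(ju)\,du\Big)^2.\tag{7}$$

Take a nonzero smooth $\chi\ge0$ with compact support in $(0,\pi)$. Define $g$ by

$$H(u)=\chi(u)\sum_{l\ge1}l^{-1}2^{-ld/2}\sin(2^lu),$$

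with $g=0$ outside $(-r_0,r_0)$. The series converges uniformly and in the periodic space $H^{d/2}$. Thus $f$ is continuous and belongs to $H^{d/2}(\Omega)$.

The Fourier coefficients of $\chi$ decay faster than any power. The integral in (7) at $j=2^l$ is therefore $l^{-1}2^{-ld/2}\{\frac12\int\chi+o(1)\}$. It follows that $E_k(f)\ge ck^{-d/2}/\log k$ and $\Lambda_k(f)\to\infty$. With this regressor, root-$n$ consistency fails for some smooth true process. The threshold $t>d/2$ is thus sharp in every dimension.

For $g(t)=1\{t>0\}$, the integral in (7) has modulus $j/(j^2-1)$ at even $j$. Then $E_k(f)\ge ck^{-1/2}$, and the same failure occurs.

## 6. Concluding remarks

For a Gaussian kernel tuned by capped GCV, (B4) is the exact replacement for (C1). The necessity statement concerns this estimator. It does not rule out efficient estimation with rougher regressors by bias correction or by other tuning rules.

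Our results are asymptotic for a fixed true process. They do not cover Matérn kernels, deterministic designs, true processes with $\beta\le d/2$, or caps with $a\le1/2$.

# Appendices

## Appendix 1. The Gaussian RKHS and polynomials

We keep the translation of Section 5. All bounds in this appendix are deterministic. They are uniform over $n$, over designs, and over $\phi$ in a compact subinterval of $(0,\infty)$.

For $k\ge1$ put $\tau_k=k^{-k}$, so that $\tau_{2k}\le4^{-k}\tau_k$. Let $D_k=\dim\mathcal P_k\asymp k^d$. For $p\in\mathcal P_k$,

$$\|\nabla p\|_\infty\le Ck^2\|p\|_\infty,\qquad\|p\|_\infty\le Ck^d\|p\|.\tag{A1}$$

The first inequality is Markov's inequality on a convex body [19]. It shows that $|p|\ge\|p\|_\infty/2$ on a homothetic copy of $\Omega$ with ratio $ck^{-2}$, which gives the second.

By [4], an orthonormal basis of $\mathcal N$ is formed by

$$\psi_\alpha(x)=\{(2\phi)^{|\alpha|}/\alpha!\}^{1/2}x^\alpha e^{-\phi|x|^2},\qquad\alpha\in\mathbb N_0^d.$$

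**Lemma A.1.** *(a) Every $g\in\mathcal N$ is within $C^kk^{-k/2}\|g\|_{\mathcal N}$ of $\mathcal P_k$ in the supremum norm.*

*(b) For large $k$ and every $p\in\mathcal P_{k/2}$, some $g\in\mathcal N$ satisfies $\|g-p\|_\infty^2+\tau_k\|g\|_{\mathcal N}^2\le e^{-2k}\|p\|^2$.*

*Proof.* (a) By the basis expansion and the Cauchy–Schwarz inequality, $g$ extends to an entire function with

$$|g(zx)|\le\|g\|_{\mathcal N}\exp(2\phi|z|^2|x|^2),\qquad z\in\mathbb C,\ x\in\Omega.$$

Cauchy's estimate on $|z|=2\sqrt k$ bounds its homogeneous part of degree $j$ by $C^k(2\sqrt k)^{-j}\|g\|_{\mathcal N}$. Sum over $j>k$.

(b) Expanding $p$ in Legendre polynomials on $[-r_0,r_0]^d$ shows that the absolute values of its monomial coefficients sum to at most $C^k\|p\|$. Put $l=\lceil k/8\rceil$ and

$$q(x)=p(x)\sum_{j<l}\frac{(\phi|x|^2)^j}{j!},\qquad g(x)=q(x)e^{-\phi|x|^2}.\tag{A2}$$

The polynomial $q$ has degree at most $3k/4$, and its coefficients $q_\alpha$ obey a bound of the same form. Therefore

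$$\|g\|_{\mathcal N}^2=\sum_\alpha q_\alpha^2\,\alpha!\,(2\phi)^{-|\alpha|}\le C^kk^{3k/4}\|p\|^2.$$

Also $\|g-p\|_\infty\le\|p\|_\infty C^l/l!\le C^kk^{-k/8}\|p\|$. These two bounds give (b). ∎

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\boldsymbol\Phi/n$. The eigenvalues of $R_\lambda$ are $\rho_j(\lambda)=\lambda/(\mu_j+\lambda)$. Let $U_k$ be the spectral projection for $\{\mu_j\ge\tau_k\}$. Let $Q_k$ be the orthogonal projection of $\mathbb R^n$ onto the value vectors of $\mathcal P_k$.

**Lemma A.2.** *For large $k$ and every $y\in\mathbb R^n$, the following hold.*

*(a) If $\lambda\ge\tau_k$, the ridge fit to $y$ is within $e^{-k}\|y\|_n$ of $\mathcal P_{2k}$ in the supremum norm.*

*(b) If $\lambda\ge\tau_k$, then $\|S_\lambda y\|_n\le\|Q_{2k}y\|_n+e^{-k}\|y\|_n$ and $\operatorname{tr}S_\lambda\le D_{2k}+1$.*

*(c) If $\lambda\le\tau_k$ and $p\in\mathcal P_{k/2}$, then $\|R_\lambda y\|_n\le\|y-p\|_n+e^{-k}\|p\|$.*

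*Proof.* Comparison with zero in (2) bounds the RKHS norm of the fit by $k^{k/2}\|y\|_n$. Lemma A.1(a), at degree $2k$, gives (a).

By (a), the operator norm of $(I-Q_{2k})S_\lambda$ is at most $e^{-k}$. Transposition gives the first part of (b). For the trace, split $\Phi=\sum_\alpha\psi_\alpha\otimes\psi_\alpha$ at $|\alpha|\le2k$. The first part has rank at most $D_{2k}$. The second is positive semidefinite, with diagonal at most $C^kk^{-2k}\le\tau_k$. Hence $\sum_{j>D_{2k}}\mu_j\le\tau_k$, which gives the trace bound.

For (c), compare the ridge fit to $p$ with the function in Lemma A.1(b). This gives $\|R_\lambda p\|_n\le e^{-k}\|p\|$, and $R_\lambda$ is a contraction. ∎

Comparing eigenvalues also gives

$$\|U_ky\|_n\le2\|S_{\tau_k}y\|_n,\qquad\|(I-U_k)y\|_n\le2\|R_{\tau_k}y\|_n,\qquad\operatorname{rank}U_k\le Ck^d.\tag{A3}$$

## Appendix 2. Technical proofs

### A. Preliminaries

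Define $K=K_n$ by $K\log K=n^{1/(2d)}$. Then $\tau_K=\exp(-n^{1/(2d)})$ and $n=K^{2d}(\log K)^{2d}$. Put $\mathcal K=\{2^jK:j\in\mathbb Z\}$.

Let $\kappa$ be the sum of squares of an orthonormal basis of $\mathcal P_{8K}$. Then $\int\kappa\,dP=D_{8K}$, and $\kappa\le CK^{2d}$ by (A1). By [20, Theorem 1], the event

$$\tfrac12\|p\|^2\le\|p\|_n^2\le\tfrac32\|p\|^2\quad\text{for all }p\in\mathcal P_{8K}\tag{A4}$$

fails with probability at most $2D_{8K}\exp(-cn/\|\kappa\|_\infty)$, which tends to zero. We work on this event and take $n$ large.

Let $\xi(g)$ be the supremum of $|\langle g,p\rangle_n-\langle g,p\rangle|$ over $p\in\mathcal P_{8K}$ with $\|p\|\le1$. Summing variances over the basis gives, for deterministic $g$,

$$\mathrm E\,\xi(g)^2\le\frac1n\int\kappa g^2\,dP\le\frac Cn\min\{K^d\|g\|_\infty^2,\ K^{2d}\|g\|^2\}.\tag{A5}$$

Fix a bounded regressor $f$. Define $w\in\mathcal P_{2K}$ by

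$$\langle w,p\rangle_n=\langle f,p\rangle\quad\text{for all }p\in\mathcal P_{2K}.$$

It depends only on $f$ and the design. By (A4), both $\|w\|$ and $\|w\|_n$ are at most $2\|f\|$. Consequently

$$|\langle f,g\rangle-\langle w,g\rangle_n|\le3\|f\|\inf_{p\in\mathcal P_{2K}}\|g-p\|_\infty.\tag{A6}$$

**Lemma A.3.** *(a) The quantity $\delta=\|w-\Pi_{2K}f\|_n$ is $O_p(n^{-1/2}\{K^{d/2}+K^dE_{2K}(f)\})$. In particular, $\|w-f\|_n=o_p(1)$.*

*(b) If $\|Y\|_n=O_p(1)$, then, uniformly in $\lambda\ge\tau_K$ and in $\phi$ in a compact interval,*

$$\langle f,\hat\zeta_\lambda\rangle=\langle w,S_\lambda Y\rangle_n+O_p(e^{-K}),\qquad\|\hat\zeta_\lambda\|=O_p(1).$$

*(c) Under (B1) with fixed $\phi$,*

$$\sup_{\lambda\le n^{-1/2}}|\langle w,S_\lambda\boldsymbol e\rangle_n-\langle f,\boldsymbol e\rangle_n|=o_p(n^{-1/2}).$$

*Proof.* For $u=w-\Pi_{2K}f$ we have $\|u\|_n^2=\langle\Pi_{2K}f,u\rangle-\langle\Pi_{2K}f,u\rangle_n$. Hence $\delta\le\sqrt2\{\xi(f)+\xi(f-\Pi_{2K}f)\}$, and (A5) gives (a). Part (b) follows from Lemma A.2(a), (A4) and (A6).

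For (c), the conditional Chebyshev inequality gives $\langle w-f,\boldsymbol e\rangle_n=o_p(n^{-1/2})$. Put $\lambda_1=n^{-1/2}$. In the eigenbasis,

$$\langle R_\lambda w,\boldsymbol e\rangle_n=\sum_jq_jX_j,\qquad q_j=\rho_j(\lambda)/\rho_j(\lambda_1).$$

The $q_j$ lie in $[0,1]$ and are nondecreasing. The $X_j$ do not depend on $\lambda$. Given the design, they are independent and centred, with total variance $\sigma^2\|R_{\lambda_1}w\|_n^2/n$. Summation by parts bounds the sum by $\max_i|\sum_{j\ge i}X_j|$. Part (a) and Lemma A.2(c) give $\|R_{\lambda_1}w\|_n=o_p(1)$, so Kolmogorov's inequality completes the proof. ∎

Suppose that the selected parameter is at least $\tau_K$ with probability tending to one. By (B3) and Lemma A.3(b), both $\hat V-V$ and $\langle\hat F-F,\hat\zeta\rangle$ are $o_p(n^{-1/2})$. Therefore

$$V(\hat\theta_n-\theta^*)=\langle F,\hat\zeta-\zeta\rangle+o_p(n^{-1/2}).\tag{A7}$$

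### B. Proof of Theorem 4.2

Every bound involving the kernel below is deterministic and uniform in the scale, so it applies at $\hat\phi$. Condition (B4) and monotonicity give $E_k(f)=o(k^{-d/2})$. Since $K^{2d}=o(n)$, Lemma A.3(a) shows that $\delta$ and $\|w-f\|_n$ are $o_p(K^{-d/2})$. Since $\beta>d/2$, we also have $K^{-\beta-d/2}=o(n^{-1/2})$.

*Step 1: reduction to the residual.* Put $r=R_{\hat\lambda}Y$ and $\eta=\zeta-\Pi_{2K}\zeta$. Lemma A.3(b) and the definition of $w$ give

$$\begin{aligned}\langle f,\hat\zeta-\zeta\rangle-\langle f,\boldsymbol e\rangle_n={}&\langle w-f,\boldsymbol e\rangle_n+\langle w-f,\eta\rangle_n+\{\langle f,\eta\rangle_n-\langle f,\eta\rangle\}\\&-\langle w,r\rangle_n+O_p(e^{-K}).\end{aligned}$$

The first term on the right is $o_p(n^{-1/2})$ by its conditional variance. The second is $o_p(K^{-\beta-d/2})$ by (6). The third is centred, with variance at most $\|f\|_\infty^2\|\eta\|^2/n$. By (A7), expansion (4) follows once we show that $\langle w,r\rangle_n=o_p(n^{-1/2})$.

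*Step 2: a deterministic consequence of GCV.* Define $\hat k$ by $\tau_{\hat k}=\hat\lambda$. Then $c\log n/\log\log n\le\hat k\le K$. For $\lambda\in[\tau_K,\hat\lambda]$, minimality gives $\operatorname{GCV}(\lambda)\ge\|r\|_n^2$. Hence

$$\|r\|_n^2-\|R_\lambda Y\|_n^2\le2\|Y\|_n^2\operatorname{tr}S_\lambda/n.$$

In the eigenbasis, $R_\lambda Y$ is obtained from $r$ by multiplication with

$$\frac{\rho_j(\lambda)}{\rho_j(\hat\lambda)}\le\min\Big\{1,\ \frac\lambda{\hat\lambda}+\frac\lambda{\mu_j}\Big\}.$$

Take $\lambda=\tau_l$ with $2\max(k,\hat k)\le l\le K$. The multiplier is then at most $1/2$ whenever $\mu_j\ge\tau_k$. The left side of the previous inequality is thus at least $\frac34\|U_kr\|_n^2$. By Lemma A.2(b),

$$\|U_kr\|_n^2\le C\|Y\|_n^2\,l^d/n.\tag{A8}$$

*Step 3: summation over degrees.* Fix $\epsilon\in(0,1)$ with $a(1-\epsilon)>1/2$, and put $M=4/\epsilon$. Let $k_0$ be the element of $\mathcal K$ in $(\epsilon\hat k/2,\epsilon\hat k]$. With $G_k=U_{2k}-U_k$,

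$$I=U_{k_0}+\sum_{k\in\mathcal K,\ k_0\le k\le2K}G_k+(I-U_{4K}).$$

Since $\tau_{k_0}\ge\hat\lambda^\epsilon$, we have $\|U_{k_0}r\|_n\le\hat\lambda^{1-\epsilon}\|Y\|_n=o_p(n^{-1/2})$. By (A3) and Lemma A.2(c), $\|(I-U_{4K})w\|_n\le Ce^{-4K}$. The two outer projections therefore contribute $o_p(n^{-1/2})$ to $\langle w,r\rangle_n$.

For the middle projections, use (A3), (A4) and Lemma A.2(c) with $p=\Pi_{k/2}f$. They give

$$\|G_kw\|_n\le C\{\delta+E_{k/2}(f)+e^{-k}\}.\tag{A9}$$

There are boundedly many $k\in\mathcal K$ with $K/M<k\le2K$. For these, the right side of (A9) is $o_p(K^{-d/2})$, while

$$\|G_kr\|_n\le\|(I-U_k)\zeta\|_n+\|U_{4K}\boldsymbol e\|_n=O_p\{K^{-\beta}+(K^d/n)^{1/2}\}.$$

Here we used (6), (A3), Lemma A.2 and $\mathrm E\|Q_{8K}\boldsymbol e\|_n^2\le CD_{8K}/n$. These blocks contribute $o_p(n^{-1/2})$.

For $k_0\le k\le K/M$, apply (A8) at $2k$ with $l=Mk$. Summing over these $k\in\mathcal K$,

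$$\sqrt n\sum_k|\langle w,G_kr\rangle_n|\le C\|Y\|_n\sum_kk^{d/2}\{\delta+E_{k/2}(f)+e^{-k}\}.$$

The terms with $\delta$ sum to $O(K^{d/2}\delta)=o_p(1)$, and the exponential terms sum to $o(1)$. For the remaining terms,

$$k^{d/2}E_{k/2}(f)\le C\sum_{k/4<j\le k/2}j^{d/2-1}E_j(f).$$

Put $l_n=(\log n)^{1/2}$. For large $n$ we have $k_0/4\ge l_n$ and $K\le\exp(\exp l_n)$. These terms therefore sum to at most $C\{\Lambda_{l_n}(f)+\Lambda_{\exp l_n}(f)\}\to0$. This proves (4).

Finally, Lemma A.2 gives $\|r-\boldsymbol e\|_n\le\|R_{\hat\lambda}\zeta\|_n+\|S_{\hat\lambda}\boldsymbol e\|_n=o_p(1)$ and $\operatorname{tr}S_{\hat\lambda}=o(n)$. Hence $\operatorname{GCV}(\hat\lambda)\to\mathrm Ee_1^2$ in probability. ∎

### C. Localization of the GCV minimizer

The next lemma serves both directions of Theorem 4.1. It allows the true process to depend on $n$, and it applies along subsequences.

**Lemma A.4.** *Assume (B1) and fix $\phi$. There is $\epsilon_0>0$, depending only on $\Omega$, $\phi$ and $\sigma$, with the following property. Let $\|\zeta\|=O(1)$. Let $\lambda_*>0$ and $\bar k\in\mathcal K$ be deterministic, with $\bar k\le K$ and $\bar k/\log^2n\to\infty$. Suppose that*

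$$\operatorname{tr}S_{\lambda_*}=o_p(\bar k^d),\qquad n\|R_{\lambda_*}\zeta\|_n^2=o_p(K^d),$$

*and that, with probability tending to one,*

$$n\|U_{4k}R_{\lambda_*}\zeta\|_n^2\le\epsilon_0k^d\quad\text{for all }k\in\mathcal K\cap[\bar k,K).\tag{A10}$$

*Then $\inf_{0<\lambda\le\tau_{\bar k}}\operatorname{GCV}(\lambda)>\operatorname{GCV}(\lambda_*)$ with probability tending to one.*

*Proof.* Condition on the design, and use a Euclidean orthonormal eigenbasis. The coordinates $\tilde y_j$ of $Y$ are independent $N(z_j,\sigma^2)$, where the $z_j$ are the coordinates of $\zeta$.

Let $W_j$ be the quantile transform of $\tilde y_j^2$ to the law $\sigma^2\chi_1^2$, and put $\Delta_j=\tilde y_j^2-W_j$. The $W_j$ are i.i.d. For $Z$ standard normal, $|\tilde y_j|$ lies stochastically between $\sigma|Z|$ and $\sigma|Z|+|z_j|$. Hence

$$0\le\Delta_j\le z_j^2+2|z_j|W_j^{1/2},\qquad\mathrm E(\Delta_j\mid x_1,\dots,x_n)=z_j^2.\tag{A11}$$

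Since $\sum\tilde y_j^2=O_p(n)$, the trace assumption gives

$$n\operatorname{GCV}(\lambda_*)\le\sum W_j+\sum\rho_j(\lambda_*)^2\Delta_j+o_p(\bar k^d).\tag{A12}$$

For any $\lambda$, put $b_j=n\rho_j(\lambda)/\sum_i\rho_i(\lambda)-1$. The $b_j$ are nondecreasing, they sum to zero, and $1+b_j\ge\rho_j(\lambda)$. Therefore

$$\begin{aligned}n\operatorname{GCV}(\lambda)&=\sum(1+b_j)^2\tilde y_j^2\\&\ge\sum W_j+2\sum b_j(W_j-\sigma^2)+\sum b_j^2W_j+\sum\rho_j(\lambda)^2\Delta_j.\end{aligned}\tag{A13}$$

Let $J$ range over the nonempty initial and final segments of $\{1,\dots,n\}$, and define

$$\gamma=\min_J\frac1{|J|}\sum_{j\in J}W_j,\qquad\Gamma=\max_J\frac1{|J|^{1/2}}\Big|\sum_{j\in J}(W_j-\sigma^2)\Big|.$$

The strong law gives $1/\gamma=O_p(1)$. The law of the iterated logarithm gives $\Gamma=O_p(\sqrt{\log n})$.

Apply summation by parts to the positive and negative parts of $b$, which are monotone. Since $\sum_{j\le n}(\sqrt j-\sqrt{j-1})^2\le1+\log n$, we obtain

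$$\sum b_j^2W_j\ge\gamma|b|^2,\qquad\Big|\sum b_j(W_j-\sigma^2)\Big|\le2\Gamma(1+\log n)^{1/2}|b|.$$

Completing the square shows that the two middle terms of (A13) total at least $\frac12\sum b_j^2W_j-O_p(\log^2n)$, uniformly in $\lambda$.

Now let $\lambda\le\tau_k$ with $\bar k\le k\le K$. By (A3), at least $n/2$ indices $i$ have $\mu_i<\tau_k$. For such $i$, and for $j$ with $\mu_j\ge\tau_{k/2}$,

$$\rho_j(\lambda)/\rho_i(\lambda)\le2\tau_k/\tau_{k/2}\le1/4.$$

Thus $b_j\le-1/2$ for these $j$. There are at least $D_{k/4}$ of them, because (A3), (A4) and Lemma A.2(c) make $U_{k/2}$ injective on $\mathcal P_{k/4}$.

By the strong law, with probability tending to one, $\sum_{j\le i}W_j$ lies in $[\sigma^2i/2,2\sigma^2i]$ for all $D_{\bar k/4}\le i\le n$. Combining these facts with (A12) gives a constant $c_1>0$ such that, uniformly in these $k$ and $\lambda$,

$$n\{\operatorname{GCV}(\lambda)-\operatorname{GCV}(\lambda_*)\}\ge c_1k^d-o_p(\bar k^d)-\sum_j\{\rho_j(\lambda_*)^2-\rho_j(\lambda)^2\}\Delta_j.\tag{A14}$$

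If $\lambda\le\tau_K$, take $k=K$. The last sum is at most $\sum\rho_j(\lambda_*)^2\Delta_j$. This is $o_p(K^d)$ by (A11) and the conditional Markov inequality.

Otherwise $\lambda\in(\tau_{2k},\tau_k]$ for some $k\in\mathcal K\cap[\bar k,K)$. Indices with $\mu_j<\tau_{4k}$ satisfy $1-\rho_j(\lambda)^2\le2\tau_{4k}/\tau_{2k}\le e^{-k}$. They contribute at most $e^{-\bar k}\sum\tilde y_j^2=o_p(1)$ to the last sum. The other indices form an initial segment of length at most $Ck^d$. By (A10), (A11) and the Cauchy–Schwarz inequality, they contribute at most $(\epsilon_0+C\sqrt{\epsilon_0})k^d$.

Choose $\epsilon_0$ so that this is at most $c_1k^d/2$. The right side of (A14) is then at least $c_1\bar k^d/4$ in all cases, with probability tending to one. ∎

### D. Proof of Theorem 4.1 and Corollary 4.3

Let $\zeta\in H^\beta(\Omega)$ with $\beta>d/2$. Put $k_*=n^{1/(2\beta+d)}=o(K)$ and $\lambda_*=\tau_{k_*}$, which lies in $[\tau_K,n^{-a}]$. By Lemma A.2 and (6), both $\operatorname{tr}S_{\lambda_*}$ and $n\|R_{\lambda_*}\zeta\|_n^2$ are $O_p(k_*^d)$. Apply Lemma A.4 with $\bar k=K$, for which (A10) is vacuous. By continuity of GCV, with probability tending to one a minimizer exists and $\hat\lambda\in[\tau_K,n^{-a}]$.

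Thus (A7) holds, whether or not (B4) does. Under (B4), Theorem 4.2 gives (ii), and Slutsky's lemma gives Corollary 4.3. The central limit theorem shows that (ii) implies (iii).

It remains to suppose that $\limsup_k\Lambda_k(f)>0$ for a regressor $f$ and to construct a smooth $\zeta$ violating (5).

*Step 1: a perturbation aligned with $f$.* Put $v_l=(\Pi_{2^{l+1}}-\Pi_{2^l})f$ and define

$$I_L=\{l\in\mathbb Z:L\le l\le2^{L/4}\},\qquad\Sigma_L=\sum_{l\in I_L}2^{ld/2}\|v_l\|.$$

We have $E_{2^l}(f)\le\sum_{i\ge0}\|v_{l+i}\|$. For large $L$, also $I_L+i\subset I_{L+i}$ for all $i\ge0$. Hence

$$\sum_{l\in I_L}2^{ld/2}E_{2^l}(f)\le\sum_{i\ge0}2^{-id/2}\Sigma_{L+i}.$$

For large $k$, the dyadic levels meeting $[k,e^k]$ are covered by $I_L\cup I_{L'}$, where $L=\lfloor\log_2k\rfloor$ and $L'=\lfloor2^{L/4}\rfloor$. It follows that

$$\limsup_k\Lambda_k(f)\le C\Sigma_\infty,\qquad\text{where }\Sigma_\infty=\limsup_L\Sigma_L.\tag{A15}$$

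For a small $\epsilon>0$, set

$$n_L=\lceil\exp(2^{L/3})\rceil,\qquad h_L=\epsilon\,n_L^{-1/2}\sum_{l\in I_L}2^{ld/2}\frac{v_l}{\|v_l\|},$$

omitting the terms with $v_l=0$. With $n=n_L$, orthogonality gives

$$\sqrt n\langle f,h_L\rangle=\epsilon\Sigma_L,\qquad\Pi_{2^L}h_L=0,\qquad n\|\Pi_kh_L\|^2\le2\epsilon^2k^d\ \text{ for all }k.\tag{A16}$$

The polynomial $h_L$ has degree $n^{o(1)}$. By (A1), $\|h_L\|_{C^i}\le n^{-1/2+o(1)}$ for each fixed $i$.

*Step 2: GCV does not fit the perturbation.* Define

$$Tv=\int\Phi(\cdot,x)v(x)\,dP(x),\qquad T_nv=\frac1n\sum_i\Phi(\cdot,x_i)v(x_i).$$

For continuous $v$ and $g\in\mathcal N$, direct calculation and (2) give

$$\mathrm E\|Tv-T_nv\|_{\mathcal N}^2\le\frac{\|v\|^2}n,\qquad R_\lambda T_nv=\lambda S_\lambda v,\qquad\|R_\lambda g\|_n\le\sqrt\lambda\,\|g\|_{\mathcal N}.\tag{A17}$$

Fix $\zeta_0=Tv$ with $v$ continuous. Let the true process be $\zeta_0+h_L$ and let $n=n_L$. We claim that, for a fixed $\epsilon$ not depending on $\zeta_0$,

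$$\sqrt n\{\langle f,\hat\zeta-\zeta_0\rangle-\langle f,\boldsymbol e\rangle_n\}\to0\quad\text{in probability as }L\to\infty.\tag{A18}$$

First, (A17) gives

$$\sup_{\lambda\le n^{-a}}\|R_\lambda\zeta_0\|_n=O_p(n^{-a}+n^{-(a+1)/2})=o_p(n^{-1/2}).\tag{A19}$$

Let $\bar k$ be the element of $\mathcal K$ in $(2^{L-2},2^{L-1}]$, so that $\bar k\asymp\log^3n$. By (A5), $\xi(h_L)=o_p(n^{-1/2})$. By (A4), for $k\le4K$,

$$\|Q_{2k}h_L\|_n\le\sqrt2\{\|\Pi_{2k}h_L\|+\xi(h_L)\}.$$

Lemma A.2(b) now gives, uniformly in $\bar k\le k\le4K$ and $\lambda\ge\tau_k$,

$$\|S_\lambda h_L\|_n\le\sqrt2\,\|\Pi_{2k}h_L\|+o_p(n^{-1/2}).\tag{A20}$$

We apply Lemma A.4 with $\lambda_*=n^{-a}$. Since $\lambda_*\ge\tau_{\log n}$, the trace is $O(\log^dn)=o(\bar k^d)$. The bound on $\|h_L\|_\infty$ and (A19) give $n\|R_{\lambda_*}(\zeta_0+h_L)\|_n^2=o_p(K^d)$. By (A3), (A16), (A19) and (A20),

$$\sqrt n\,\|U_{4k}R_{\lambda_*}(\zeta_0+h_L)\|_n\le4\epsilon(8k)^{d/2}+o_p(1),$$

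uniformly in $k\in[\bar k,K]$. Thus (A10) holds if we fix $\epsilon$ with $16\cdot8^d\epsilon^2<\epsilon_0$.

It follows that $\hat\lambda\ge\tau_{\bar k}$ with probability tending to one. Since $\Pi_{2\bar k}h_L=0$, (A20) gives $\|S_{\hat\lambda}h_L\|_n=o_p(n^{-1/2})$. Lemma A.3 and (A19) then yield

$$\langle f,\hat\zeta\rangle=\langle w,\zeta_0\rangle_n+\langle f,\boldsymbol e\rangle_n+o_p(n^{-1/2}).$$

By (A6) and Lemma A.1(a), $\langle w,\zeta_0\rangle_n=\langle f,\zeta_0\rangle+O(e^{-K})$. This proves (A18).

*Step 3: a single true process.* The space $T(C(\Omega))$ is dense in $\mathcal N$, because $\langle g,Tv\rangle_{\mathcal N}=\langle g,v\rangle$. The kernel is smooth, so $\mathcal N$ embeds continuously in each $C^i(\Omega)$. Letting $l\to\infty$ in (A2) shows that every polynomial is a $C^i$ limit of members of $\mathcal N$. It is therefore also a $C^i$ limit of members of $T(C(\Omega))$.

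Fix a sequence of indices along which $\Sigma_L\to\Sigma_\infty$, and put $N_0=1$. Suppose that $g_1,\dots,g_{i-1}\in T(C(\Omega))$ have been chosen, and let $\zeta_{i-1}$ be their sum. Choose $L_i$ from the sequence so large that, with $N_i=n_{L_i}$,

- $N_i\ge2N_{i-1}$ and $\|h_{L_i}\|_{C^i}\le1/N_{i-1}$;
- for $\zeta_0=\zeta_{i-1}$, the left side of (A18) exceeds $1/i$ in modulus with probability less than $1/i$.

Then choose $g_i\in T(C(\Omega))$ with $\|g_i-h_{L_i}\|_{C^i}\le1/N_i$.

The sum $\zeta=\sum_ig_i$ belongs to $C^\infty(\Omega)$, and $\|\zeta-\zeta_{i-1}-h_{L_i}\|_\infty\le5/N_i$. For samples of size $N_i$, the Kullback–Leibler divergence between the laws under $\zeta$ and under $\zeta_{i-1}+h_{L_i}$ is at most $25/(2\sigma^2N_i)$. Their total variation distance thus tends to zero.

By (A16) and (A18), under $\zeta$ and along $n=N_i$,

$$\sqrt n\langle f,\hat\zeta-\zeta\rangle=\sqrt n\langle f,\boldsymbol e\rangle_n-\epsilon\Sigma_{L_i}+o_p(1).$$

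The first term on the right has a centred normal limit. By (A15), $\Sigma_{L_i}\to\Sigma_\infty>0$. In view of (A7), (5) fails. If $\limsup_k\Lambda_k(f)=\infty$, then $\Sigma_\infty=\infty$, and $\sqrt n(\hat\theta_n-\theta^*)$ is not bounded in probability. ∎

### E. Proof of Proposition 4.4

Let $f$ be the regressor outside $\mathcal N$. Since $\mathcal N$ is dense in $L_2(P)$, the operator $T$ has an orthonormal eigenbasis $\varphi_j$ with eigenvalues $t_j>0$. By Mercer's theorem, $\mathcal N=T^{1/2}L_2(P)$. Thus $\sum_j\langle f,\varphi_j\rangle^2/t_j=\infty$.

By the converse of the Cauchy–Schwarz inequality, there is $\zeta\in\mathcal N$ for which the numbers $\langle f,\varphi_j\rangle\langle\zeta,\varphi_j\rangle/t_j$ are nonnegative and have infinite sum. Then

$$\omega(\lambda)=\langle f,(T+\lambda)^{-1}\zeta\rangle\uparrow\infty\quad\text{as }\lambda\downarrow0.$$

Take $\lambda=\lambda_n=n^{-1/2}/\min\{\log n,\ \omega(n^{-1/2})^{1/2}\}$. Then (C5) holds and $\sqrt n\,\lambda\,\omega(\lambda)\to\infty$.

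Balls of $\mathcal N$ are bounded in $C^d(\Omega)$, so (C2) holds [21, Section 2.7]. The ridge fit to the values of $\zeta$ has RKHS norm at most $\|\zeta\|_{\mathcal N}$. The fit to $\boldsymbol e$ has conditional mean squared RKHS norm at most $\sigma^2\operatorname{tr}S_\lambda/(n\lambda)$, which tends to zero by Lemma A.2(b). This gives (C3) and, with (A17), $\|\hat\zeta-\zeta\|_n=o_p(1)$. Lemma A.1(a) and (A4) then give (C4).

Put $v=(T+\lambda)^{-1}\zeta$. Then $\|\lambda v\|_{\mathcal N}\le\|\zeta\|_{\mathcal N}$ and $\sqrt\lambda\,\|v\|\le\|\zeta\|_{\mathcal N}$. By (A17),

$$R_\lambda\zeta=\lambda v+R_\lambda(T-T_n)v,\qquad\|R_\lambda(T-T_n)v\|_n=O_p(n^{-1/2}).$$

Apply Lemma A.3, and then (A6) and Lemma A.1(a) to $\zeta-\lambda v$. We obtain

$$\langle f,\hat\zeta-\zeta\rangle=-\lambda\,\omega(\lambda)+O_p(n^{-1/2}).$$

The conclusion follows from (A7). ∎
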